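# How many observations does an outlier cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear regression with sufficiently few outliers, $\ell_1$-norm penalization recovers the asymptotic variance of least squares, so that outliers appear to be free. This paper computes the number of observations that they really cost to the best possible estimator. The answer depends on whether the outliers can depend on the errors of the other observations. For a Gaussian mean, $s$ outliers cost $2s^2\log(n/s^2)$ observations if they cannot, and $s\sqrt{(32/\pi)\,n\log(n/s^2)}$ if they can. Both constants are sharp, even for $s=1$. In regression, we obtain the exact cost of the second kind of outliers for all designs with moderate leverage, and that of the first kind for light-tailed designs. We also find the exact trade-off between accuracy on clean data and protection. The bounds are attained by adding one weighted $\ell_1$ step to the square-root lasso.

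## 1 Introduction

We study the regression model
$$y_i=x_i^\top\beta+\alpha_i+\sigma\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where the $\epsilon_i$ are independent standard normal variables and at most $s$ of the $\alpha_i$ are non-zero. Beyhum (2019) estimates $\beta$ by a square-root lasso (Belloni et al., 2011) which penalizes the $\ell_1$-norm of $\alpha$. He shows that this estimator has the limit law of ordinary least squares (OLS) on clean data when $s$ is somewhat smaller than $\sqrt n$.

Many estimators and many penalty levels share this limit, which therefore cannot rank them. Following Hodges and Lehmann (1970), we compare them by their deficiency. An estimator loses $d$ observations if its worst-case mean squared error is that of OLS on a clean sample of size $n-d$. Equality of asymptotic variances corresponds to $d=o(n)$. We ask how small $d$ can be.

Two situations have to be distinguished. The outliers may be produced without regard to the errors of the other observations, as in Huber's contamination model. We call them *blind*. They may also be chosen in view of the sample, as when some records are edited after the data have been inspected. We call them *informed*. Beyhum's argument uses only the sparsity of $\alpha$ and covers both. Their costs turn out to have different orders of magnitude:

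| Parameter | $s$ blind outliers | $s$ informed outliers |
|---|---|---|
| Mean | $2s^2\log(n/s^2)$ | $\sqrt{32/\pi}\;s\sqrt{n\log(n/s^2)}$ |
| Slope of a Gaussian regressor | $s^2\log^2(n/s^2)$ | $\sqrt{8/\pi}\;s\sqrt n\,\log(n/s^2)$ |

Each entry is the minimum over all estimators, up to a factor $1+o(1)$. When $s=n^{o(1)}$, the square-root lasso with its recommended penalty loses at least 4 and 16 times the amounts in the column for blind outliers.

**Related literature.** The first related field studies penalized estimators of (1). Dalalyan and Thompson (2019) and Minsker et al. (2022) derive rates of convergence, and Beyhum (2020) obtains first-order efficiency with high-dimensional controls. For non-random $\alpha$, Collier and Dalalyan (2017) connect robust estimation with the estimation of $\sum_i\alpha_i$. The minimax risk of that problem has order $s^2\log(1+n/s^2)$ (Collier et al., 2017), which anticipates the order of our first entry. Xie and Huang (2025) extend this rate to weighted sums, with thresholds inversely proportional to the weights. These rates hold up to unspecified constants.

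The second field is the theory of optimal robustness. Anscombe (1960) describes robustness as insurance, with a premium paid on clean data. Huber (1968) solves a finite-sample minimax problem for location, with one-sided error probabilities as the criterion. The clipped influence function that we use is that of Hampel (1974) and Krasker (1980). When $s$ is proportional to $\sqrt n$, it minimizes the first-order mean squared error among asymptotically linear estimators (Bickel, 1984; Rieder, 1994). Our formula for blind outliers is the formal small-radius limit of that theory. The closest work is Ruckdeschel (2010), who expands the maximal risk of monotone location M-estimators to higher order. What we add is a matching bound on the second-order term for *all* estimators, in regression and down to a single outlier, together with the solution for informed outliers.

Finally, Canonne et al. (2023) separate oblivious from adaptive contamination in high-dimensional testing. Iverson et al. (2026) bound from below, up to constants, the sensitivity of accurate estimators to changes in the sample. The separation found here already appears for a scalar mean.

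**Notations.** We write $|\cdot|_q$ for the $\ell_q$-norm of a vector and $\|\cdot\|_q$ for the $L^q$-norm of a random variable. The design matrix is $X$, the projector on its column space is $P$, and $M=I_n-P$. We set $\mathrm{soft}(t,b)=\mathrm{sign}(t)(|t|-b)_+$, $\mathrm{clip}(t,b)=t-\mathrm{soft}(t,b)$ and $\gamma=\sqrt{8/\pi}$. The relation $u_n\sim v_n$ means $u_n/v_n\to1$. The constant $C$ may change from line to line, and inequalities are meant for $n$ large enough.

## 2 The cost of outliers in linear regression

### 2.1 Framework

We condition on the design. The matrix $X$ has $K$ linearly independent columns, with $K$ fixed, and the integer $s\ge1$ may depend on $n$. Both $\beta\in\mathbb R^K$ and $\sigma>0$ are unknown. The parameter of interest is $\theta=c^\top\beta$, with $c\neq0$.

The OLS estimator of $\theta$ is $a^\top y/n$, where $a=nX(X^\top X)^{-1}c$. We scale $c$ so that $|a|_2^2=n$. OLS then has variance $\sigma^2/n$ on clean data. The rescaled leverages are $\ell_i=nP_{ii}$, and $\ell=\max_i\ell_i\ge1$. Note that $a_i^2\le\ell_i$.

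The cost of an estimator $T$ is
$$d(T)=\sup\ \frac{n^2}{\sigma^2}\,\mathbb E(T-\theta)^2-n .$$
If $d=o(n)$, the maximal risk equals $\sigma^2/(n-d')$ with $d'\sim d$. The supremum is over $\beta$, $\sigma$ and one of three classes of outliers:

- For $d_0(T)$, there are no outliers.
- For $d_B(T)$, they are blind. The vector $\alpha$ vanishes outside a non-random set $S$ with $|S|\le s$, and $(y_i)_{i\in S}$ is independent of $(\epsilon_i)_{i\notin S}$.
- For $d_I(T)$, they are informed. The vector $\alpha$ is any random vector with at most $s$ non-zero entries.

Clearly $d_0\le d_B\le d_I$. Allowing mixtures of blind contaminations leaves $d_B$ unchanged.

### 2.2 Estimation procedure

The first step is Beyhum's estimator,
$$(\tilde\beta,\tilde\alpha)\in\arg\min_{\beta,\alpha}\ \frac1{\sqrt n}|y-X\beta-\alpha|_2+\frac\lambda n|\alpha|_1,\qquad \tilde\sigma=\frac{|y-X\tilde\beta-\tilde\alpha|_2}{\sqrt n}.\tag{2}$$
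We take $\lambda=11\sqrt{\log n}$, a constant chosen for convenience.

The second step estimates $\alpha$ again, with a smaller penalty for the observations that matter more for $\theta$. Given a threshold $b>0$, let
$$\hat\alpha=\arg\min_\alpha\ \frac12|y-X\tilde\beta-\alpha|_2^2+\tilde\sigma b\sum_{i=1}^n\frac{|\alpha_i|}{|a_i|},\qquad T_b=\frac{a^\top(y-\hat\alpha)}n,\tag{3}$$
with $\hat\alpha_i=0$ if $a_i=0$.

The threshold is chosen through two functions of the design,
$$m_k(b)=\sum_{i=1}^n\mathbb E(|a_i\epsilon_i|-b)_+^k,\qquad k=1,2.$$
For $0<w\le1$, define
$$D_B=\min_{b\ge0}\{m_2(b)+s^2b^2\},\qquad D_w=\min_{b\ge0}\{m_2(b)+2\gamma ws\sqrt n\,b\}.$$
We have $m_2'=-2m_1$. Under Assumption 2.1 below, the minimizers $b_B$ and $b_w$ therefore solve
$$m_1(b_B)=s^2b_B,\qquad m_1(b_w)=\gamma ws\sqrt n.\tag{4}$$
When $w=1$, we write $D_I$ and $b_I$.

### 2.3 Assumptions and results

Our main assumption places us in the regime where outliers are negligible at first order.

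**Assumption 2.1.** $s\,\ell\log^2n=o(\sqrt n)$.

For sub-Gaussian regressors, this is the condition of Beyhum (2019) up to logarithmic factors. The first theorem solves the informed problem, including the case where the sample is tampered with only with probability $w$.

**Theorem 2.1.** *Under Assumption 2.1,*
$$\inf_Td_I(T)\sim D_I .$$
*More generally, for any sequence $w$ such that $s\ell\log^2n/\sqrt n\le w\le1$,*
$$\inf_T\ \{(1-w)\,d_0(T)+w\,d_I(T)\}\sim D_w .$$
*The infimum is over all estimators, and $T_{b_w}$ attains it up to a factor $1+o(1)$.*

The upper bound is proved in Appendix B and the lower bound in Appendix C. The two terms of $D_I$ have a simple meaning. Clipping at $b$ costs $m_2(b)$ observations on clean data. The outliers then move the estimator by $2sb\sigma/n$ in the direction of its own error, so that this displacement enters the risk linearly. In the lower bound, they only change the signs of at most $s$ errors.

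Blind outliers do not know in which direction to push. Their cost is much smaller, and we need the information in any $s$ observations to be negligible in comparison.

**Assumption 2.2.** The sum of the $s$ largest $\ell_i$ is $o(D_B)$.

**Theorem 2.2.** *Let $\chi=m_2(b_B)/(s^2b_B^2)$. Under Assumptions 2.1 and 2.2,*
$$\big((1+\chi)e^{-\chi}-o(1)\big)D_B\ \le\ \inf_Td_B(T)\ \le\ d_B(T_{b_B})\ \le\ (1+o(1))D_B .$$
*In particular, $\inf_Td_B(T)\sim D_B$ if $\chi\to0$.*

The proof is also in Appendices B and C. The next corollary evaluates the costs for three designs. The first includes the sample mean, with $a_*=1$. The second is the design of the simulations in Beyhum (2019).

**Corollary 2.3.** *Under Assumption 2.1, Assumption 2.2 holds in each of the following cases.*

*(i) Suppose that $\ell$ is bounded and $\max_i|a_i|\to a_*$. Suppose also that, for each $\eta>0$, the fraction of indices with $|a_i|>a_*-\eta$ is bounded away from zero. Then $\chi\to0$ and*
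$$D_B\sim2a_*^2s^2\log(n/s^2),\qquad D_I\sim2\gamma a_*s\sqrt{n\log(n/s^2)} .$$

*(ii) Suppose that $x_i=(1,z_i)^\top$ with $z_i$ i.i.d. standard normal, and that $\theta$ is the slope. Then, in probability, $\chi\to0$ and*
$$D_B\sim s^2\log^2(n/s^2),\qquad D_I\sim\gamma s\sqrt n\log(n/s^2).$$

*(iii) Suppose that $K=1$, $x_i=i^{-1/\nu}$ with $\nu>4$, and $s\to\infty$. Then $\chi\to2/(\nu-2)$, $D_B$ has order $s^2(n/s^2)^{2/\nu}$, and $D_I$ has order $s\sqrt n(\sqrt n/s)^{1/(\nu-1)}$.*

The proof is in Appendix D. Design (iii) mimics a regressor with tail index $\nu$. There, Theorem 2.1 is still exact, but we do not determine the exact constant for blind outliers. The ratio of the two bounds in Theorem 2.2 exceeds $0.73$ for every $\nu>4$, and $0.97$ for $\nu\ge10$.

The optimal threshold depends on the number and on the type of the outliers. Theorem 2.1 implies that no data-driven choice removes this dependence.

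**Corollary 2.4.** *Consider design (i), with $s\le n^{1/2-\delta}$ for some $\delta>0$. If $d_0(T)\le s^2n^{o(1)}$, then*
$$d_I(T)\ge(\sqrt2-o(1))D_I,$$
*and $T_{b_B}$ attains this bound. The condition on $d_0(T)$ holds if $T$ is rate-optimal against $s$ blind outliers. It also holds if $T$ is rate-optimal against one informed outlier and $s\ge n^{1/4}$.*

Our last result shows what is lost by stopping after the first step.

**Proposition 2.5.** *Let $T=c^\top\tilde\beta$, where $\tilde\beta$ solves (2) with $2\sqrt{2\log n}\le\lambda\le C\sqrt{\log n}$. Let $A_s$ be the sum of the $s$ largest $|a_i|$. Under Assumption 2.1,*
$$d_B(T)\ge(1-o(1))\lambda^2A_s^2,\qquad d_I(T)\ge(1-o(1))\gamma\sqrt n\,\lambda A_s .$$

Both results are proved in Appendix D. This range of $\lambda$ contains the penalties recommended by Beyhum (2019) for Gaussian errors. Suppose that $s=n^{o(1)}$. In design (i), $A_s\sim sa_*$, so the two costs exceed the optimal ones by factors of at least $4$ and $\sqrt2$. In design (ii), $A_s\sim s\sqrt{2\log n}$, and the factors are at least $16$ and $4$.

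## 3 Computation and illustration

### 3.1 Algorithm

The estimator is computed as follows.

1. Solve the convex program (2).
2. Solve the relevant equation in (4) by bisection. With $t_i=b/|a_i|$, and $\varphi$ and $\Phi$ the standard normal density and distribution function, $m_1(b)=2\sum_i|a_i|\{\varphi(t_i)-t_i\Phi(-t_i)\}$.
3. Set $\hat\alpha_i=\mathrm{soft}(y_i-x_i^\top\tilde\beta,\tilde\sigma t_i)$ and regress $y-\hat\alpha$ on $X$.

The proof in Appendix B shows that $T_b$ differs from clean OLS by $o_P(\sigma/\sqrt n)$ and that $\tilde\sigma/\sigma\to1$ in probability. The usual confidence intervals therefore remain asymptotically valid.

### 3.2 Illustration

Take a mean with $n=10{,}000$ and one outlier. Then $b_B\approx3.2$ and $D_B\approx12$, whereas $b_I\approx2.0$ and $D_I\approx750$. These numbers are values of the leading terms, not finite-sample guarantees.

# Appendices

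Assumption 2.1 is maintained throughout. Given $b$, we write $m_k=m_k(b)$ and
$$\psi_i=a_i\epsilon_i,\quad g_i=\mathrm{soft}(\psi_i,b),\quad\zeta=\sum_i\psi_i,\quad\bar a=\max_i|a_i|,\quad\Lambda=m_2+bm_1 .$$
Thus $\zeta$ is $\mathcal N(0,n)$ and $\mathbb E|\zeta|=\gamma\sqrt n/2$. By (4), $D_B=\Lambda$ at $b=b_B$, and $D_w=2\Lambda-m_2\in[\Lambda,2\Lambda]$ at $b=b_w$. We call a sequence $b$ *admissible* if $s^2\le m_1\le\gamma s\sqrt n$.

## A Properties of the threshold

Indices with $a_i=0$ contribute nothing in this appendix. For the others, let
$$t_i=b/|a_i|,\qquad\pi_i=\mathbb P(|\epsilon_i|>t_i),\qquad q_i=|a_i|/(1+t_i).$$
The hazard rate of $|\epsilon_i|$ at $t\ge0$ lies between $(1+t)/3$ and $1+t$. Integrating the tail of the overshoot gives
$$\mathbb E|g_i|\ge q_i\pi_i/C,\qquad\mathbb Eg_i^2\ge q_i^2\pi_i/C,\qquad\mathbb E|g_i|^k\le k!\,(3q_i)^k\pi_i\quad(k\geq1).\tag{5}$$
In particular, $\mathbb Eg_i^2\le C\bar a\,\mathbb E|g_i|$ and $\mathbb Eg_i^4\le C\bar a^2\,\mathbb Eg_i^2$.

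**Lemma A.1.** *The thresholds $b_B$ and $b_w$ are admissible, for $w$ as in Theorem 2.1. For admissible $b$, the following hold.*

*(i) $b\to\infty$, $sb=o(\sqrt n)$, $\bar a\le C\Lambda$, $\Lambda\le Cm_1\sqrt{\ell\log n}$ and $\Lambda\log n=o(n)$.*

*(ii) $\sum_ia_i^2\pi_i\le C\Lambda$.*

*(iii) Let $J_i=\mathbf 1\{t_i\le6\sqrt{\log n},\ |\epsilon_i|>t_i-1/\sqrt{\log n}\}$. Then $\|\sum_i|a_i|J_i\|_2\le C\Lambda\sqrt{\log n}$.*

*(iv) $b^2\sum_i\mathbb P(|\psi_i|>vb)\le C\Lambda\log n$ for $v\ge1-5\sqrt{\log n/n}$.*

**Proof.** The indices with $|a_i|\ge1/2$ account for at least $3n/4$ of $\sum_i a_i^2$. Hence, for each fixed $b_0$, $m_1(b_0)$ is at least a positive multiple of $n/\sqrt\ell$, which dominates $s\sqrt n$. It follows that $b_B$, $b_w$ and every admissible sequence diverge.

Next, $m_1(b)\le Cne^{-b^2/(2\ell)}$, so $m_1(b)\ge1$ implies $b\le C\sqrt{\ell\log n}$. Together with (4), this gives admissibility. The rest of (i) follows from $m_2\le C\sqrt\ell\,m_1$, from $m_1\ge\bar a\,\mathbb E|\epsilon_1|-b$, and from Assumption 2.1.

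For (ii), note that $a_i^2=(|a_i|+b)q_i\le(2b+4q_i)q_i$ and use (5).

For (iii), the bound on the hazard rate gives $\mathbb EJ_i\le C\pi_i$. By (5), the variable $U=\sum_i|a_i|J_i$ has mean at most $Cm_1\sqrt{\log n}$. Its variance is at most $\bar a\,\mathbb EU$, and (iii) follows from (i).

In (iv), the indices with $t_i\le6\sqrt{\log n}$ contribute at most $6b\sqrt{\log n}\,\mathbb EU$. The others contribute $o(1)$. $\square$

## B Upper bounds in Theorems 2.1 and 2.2

The programs (2) and (3) are equivariant, so we take $\beta=0$ and $\sigma=1$. All bounds are uniform in the outliers.

### B.1 The first step

Let $e=M\epsilon$, $\sigma_0=|e|_2/\sqrt n$ and $\delta=X\tilde\beta$. By Gaussian concentration, the event
$$\mathcal E=\big\{\max(|e|_\infty,\ |P\epsilon|_2,\ \sqrt n|\sigma_0-1|)\le5\sqrt{\log n}\big\}$$
has probability at least $1-n^{-10}$. The next lemma adapts the argument of Beyhum (2019) so as to control moments.

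**Lemma B.1.** *On $\mathcal E$,*
$$|\delta-P\epsilon|_2\le Cs\sqrt{\ell\log n/n},\qquad|\tilde\sigma-\sigma_0|\le Cs\log n/n .$$
*On the whole sample space, $|\delta|_2\le C\sqrt\ell\,|\epsilon|_2$ and $\tilde\sigma\le4|\epsilon|_2/\sqrt n$. Consequently, $\mathbb E|\delta|_2^2+n\mathbb E(\tilde\sigma-1)^2\le C$.*

**Proof.** Let $\Delta=\tilde\alpha-\alpha$ and $\rho=\lambda/\sqrt n$, and let $S$ be the support of $\alpha$. Then $\delta=P(\epsilon-\Delta)$ and $\sqrt n\tilde\sigma=|e-M\Delta|_2$. Since $|P\Delta|_2\le\sqrt{\ell/n}\,|\Delta|_1$,
$$|\Delta_S|_1\le\sqrt s|\Delta|_2\le\sqrt s|M\Delta|_2+|\Delta|_1/8 .$$
The optimality of $\tilde\alpha$ now gives
$$|e-M\Delta|_2\le|e|_2+\rho(2|\Delta_S|_1-|\Delta|_1)\le|e|_2+\rho\big(2\sqrt s|M\Delta|_2-\tfrac34|\Delta|_1\big).\tag{6}$$
As $\rho\sqrt s\to0$, we obtain $|M\Delta|_2+\rho|\Delta|_1\le3|e|_2$. This proves the two bounds that hold everywhere.

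On $\mathcal E$, we have $|e^\top\Delta|\le\rho|e|_2|\Delta|_1/2$. By convexity, the left side of (6) is at least $|e|_2-\rho|\Delta|_1/2$. Hence $|\Delta|_1\le8\sqrt s|M\Delta|_2$. Dropping the last term of (6) and squaring yields
$$(1-4\rho^2s)|M\Delta|_2^2\le12\rho\sqrt s\,|e|_2|M\Delta|_2 .$$
Therefore $|M\Delta|_2\le C\lambda\sqrt s$ and $|\Delta|_1\le C\lambda s$. We conclude using $\delta-P\epsilon=-P\Delta$ and $n|\tilde\sigma^2-\sigma_0^2|\le2|e^\top\Delta|+|M\Delta|_2^2$. $\square$

### B.2 End of the proof of the upper bounds

Let $b$ be admissible and define
$$F(\xi,\delta,v)=\sum_i\big\{a_i\delta_i+\mathrm{clip}(a_i(\xi_i-\delta_i),vb)\big\}.$$
We compare
$$N=nT_b=F(y,\delta,\tilde\sigma),\qquad N_1=F(\epsilon,\delta,\tilde\sigma),\qquad N_0=F(\epsilon,P\epsilon,\sigma_0).$$
All three are bounded by $Cn|\epsilon|_2$. Their restrictions to $\mathcal E^c$ thus have $L^2$-norm $O(1/n)$, which is negligible in what follows.

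**Step 1: the variable $N_0$.** We have $N_0=\zeta-H(\sigma_0)$, where $H(v)=\sum_i\mathrm{soft}(a_ie_i,vb)$. The variable $\zeta$ is independent of $e$.

The correlation matrix of $e$ has operator norm at most $(1-\ell/n)^{-1}$. By the Schur product theorem, so do all its entrywise powers. Let the $f_i$ be odd functions with $|f_i|$ nondecreasing on $\mathbb R_+$. Expanding them in Hermite polynomials and using $\mathrm{Var}(e_i)\le1$ gives
$$\mathbb E\Big(\sum_if_i(e_i)\Big)^2\le(1-\ell/n)^{-1}\sum_i\mathbb Ef_i(\epsilon_i)^2 .$$
Thus $\mathbb EH(1)^2\le(1+o(1))m_2$. By Lemma A.1(iv), we also have $\mathbb EH'(v)^2\le C\Lambda\log n$ for $|v-1|\le5\sqrt{\log n/n}$. Integrating over this interval shows that $\|H(\sigma_0)-H(1)\|_2=o(\sqrt\Lambda)$. Hence
$$\mathbb EN_0^2\le n+m_2+o(\Lambda),\qquad\mathbb E|N_0|\sim\gamma\sqrt n/2 .\tag{7}$$

**Step 2: from $N_0$ to $N_1$.** The $i$th term of $F$ is $|a_i|$-Lipschitz in $\delta_i$ and $b$-Lipschitz in $v$. It equals $a_i\xi_i$ when no clipping occurs. Moreover, every vector $z$ in the column space of $X$ satisfies $|z_i|\le\sqrt{\ell_i/n}\,|z|_2$.

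By Lemma B.1, on $\mathcal E$, clipping can occur in $N_0$ or $N_1$ only where $J_i=1$. At such an index, $b\le6|a_i|\sqrt{\log n}$. Therefore, on $\mathcal E$,
$$|N_1-N_0|\le C\,\frac{s\ell\log^{3/2}n}{n}\sum_i|a_i|J_i .$$
Lemma A.1(iii) and Assumption 2.1 give $\|N_1-N_0\|_2=o(\Lambda/\sqrt n)$. Consequently, (7) also holds for $N_1$.

**Step 3: clean data and informed outliers.** We always have $|N-N_1|\le2sb\tilde\sigma$, and $N=N_1$ on clean data. Since $\|\tilde\sigma-1\|_2\to0$ and $sb=o(\sqrt n)$,
$$d_0(T_b)\le m_2+o(\Lambda),\qquad d_I(T_b)\le m_2+o(\Lambda)+(2+o(1))\gamma s\sqrt n\,b .\tag{8}$$
Taking $b=b_w$ proves the upper bound in Theorem 2.1.

**Step 4: blind outliers.** Let $b=b_B$. The data do not involve $\epsilon_S$ except through $y_S$. By conditioning, we may therefore assume that $y_S$ is non-random. Write $N-N_1=\mu-V+R$, where
$$\mu=\sum_{i\in S}\mathrm{clip}(a_iy_i,b),\qquad V=\sum_{i\in S}\mathrm{clip}(\psi_i,b),\qquad|R|\le2\sum_{i\in S}|a_i\delta_i|+2sb|\tilde\sigma-1| .$$
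Here $|\mu|\le sb$. Lemma B.1 and Assumption 2.2 give
$$\|R\|_2\le\frac C{\sqrt n}\Big(\sum_{i\in S}\ell_i+sb\Big)=o(\Lambda/\sqrt n),\qquad\mathbb EV^2=o(\Lambda).$$
The variable $N_0-V$ is odd in $\epsilon$, and $\mathbb E\zeta V\ge0$. It follows that
$$\mathbb E(N_0-V+\mu)^2\le\mathbb EN_0^2+2\|H(\sigma_0)\|_2\|V\|_2+\mathbb EV^2+s^2b^2\le n+\Lambda+o(\Lambda).$$
Finally, $\|N-(N_0-V+\mu)\|_2=o(\Lambda/\sqrt n)$, so the same bound holds for $\mathbb EN^2$. This is the upper bound in Theorem 2.2. $\square$

## C Lower bounds in Theorems 2.1 and 2.2

### C.1 Reduction to a conditional variance

We set $\sigma=1$ and restrict attention to the submodel $y=\theta a+\xi$, where $\xi=\alpha+\epsilon$. The vector $W=\epsilon-a\zeta/n$ is independent of $\zeta$. Laws of $\xi$ are described by their density $L$ with respect to the law of $\epsilon$. The following lemma is the classical minimax property of Pitman's estimator (Girshick and Savage, 1951).

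**Lemma C.1.** *Suppose that $\xi$ has density $L$ and $\mathbb E[\zeta^2L]<\infty$. For any estimator $T$,*
$$\sup_\theta n^2\,\mathbb E_\theta(T-\theta)^2\ \ge\ \min_h\mathbb E[(\zeta-h(W))^2L]=\mathbb E[\zeta^2L]-\mathbb E\frac{\mathbb E[\zeta L\mid W]^2}{\mathbb E[L\mid W]} .$$

**Proof.** Evaluate $\zeta$ and $W$ at $\xi$. Observing $y$ amounts to observing $W$ and $n\theta+\zeta$. Use the prior $n\theta=RU$, with $U$ uniform on $[-1,1]$. The posterior law of $\zeta$ is its law given $W$, conditioned on the interval $[a^\top y-R,\,a^\top y+R]$. This interval increases to $\mathbb R$ almost surely as $R\to\infty$. The posterior variance thus converges to the variance given $W$, and Fatou's lemma concludes. $\square$

### C.2 Informed outliers

Let $b=b_w$, fix $\tau\in(0,1)$, and set
$$p=\frac{2\tau s}{m_1}=\frac{2\tau}{\gamma w\sqrt n}.$$
Since $m_1\ge s^2\ell\log^2n$, Lemma A.1(i) gives
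$$p\sqrt\ell\le2/\log^2n,\qquad p^2\Lambda\to0,\qquad s\ell=o(\Lambda).\tag{9}$$

**Step 1: the contamination.** The numbers $p\,\mathbb E|g_i|/2$ sum to $\tau s$ and are uniformly $o(1)$. Assign each index in turn to the currently lightest of $s$ blocks $\mathcal B_1,\dots,\mathcal B_s$. For $u=\pm1$, the variables
$$R_j^u=p\sum_{i\in\mathcal B_j}(-ug_i)_+$$
then have mean $\tau+o(1)$, uniformly in $j$.

We define *operation $u$* as follows. Independently in each block, select at most one index, choosing $i$ with probability $p(-ug_i)_+/\max(1,R_j^u)$. Then change the sign of the selected errors. This creates at most $s$ outliers.

Let $\zeta'=\sum_i\psi_i\mathbf 1\{|\psi_i|>b\}$ and $\omega=\mathrm{sign}(\zeta-\zeta')$, with $\mathrm{sign}(0)=1$. Our contamination applies operation $\omega$ with probability $\tau w$, and does nothing otherwise.

Let $L^u$ be the density produced by operation $u$. Neither operation changes $\zeta-\zeta'$, so both preserve $\omega$. The contaminated density is therefore
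$$L=1+\tau w(L^\omega-1)\ge1-\tau .$$
Under $L$, the rescaled risk of any $T$ is at most $n+(1-w)d_0(T)+wd_I(T)$, because $d_0\le d_I$.

By Lemma A.1, $\mathbb E\zeta'^2\le C\Lambda\log n=o(n)$. Also, $\mathbb E\zeta'^4\le3(\mathbb E\zeta'^2)^2+3\ell n$. Hence
$$\big\|\omega\zeta-|\zeta|\big\|_4\le2\|\zeta'\|_4=o(\sqrt n).\tag{10}$$

**Step 2: expansion of the density.** Sign changes preserve the Gaussian measure. Thus $L^u=\prod_jL_j^u$, where
$$L_j^u=1-\frac{R_j^u}{\max(1,R_j^u)}+\sum_{i\in\mathcal B_j}\frac{p(ug_i)_+}{\max(1,R_j^u+p|g_i|)} .$$
Let $G_j=\sum_{i\in\mathcal B_j}g_i$ and $G=\sum_jG_j$. If $R_j^u+p\max_i|g_i|\le1$, then $L_j^u=1+upG_j$.

By (5), $\sum_{i\in\mathcal B_j}\mathbb E|pg_i|^k\le k!\,C^k(p\sqrt\ell)^{k-1}$. Bernstein's inequality and (9) show that the preceding condition fails with probability at most $e^{-\log^2n/C}$. Both $L_j^u$ and $|1+upG_j|$ are bounded by $1+R_j^++R_j^-$, which has bounded moments. Hence $\|L_j^u-1-upG_j\|_4$ is smaller than any power of $1/n$.

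The variables $Z_j=L_j^u-1$ are independent and centered. By (5) and (9),
$$v:=\sum_j\|Z_j\|_4^2\le Cp^2(m_2+s\ell)\le Cp^2\Lambda\to0 .$$
For martingale differences $d_j$, the Burkholder and Minkowski inequalities give $\|\sum_jd_j\|_4^2\le C\sum_j\|d_j\|_4^2$. Let $\Pi_k=\prod_{j\le k}L_j^u$. Applied to $\Pi_k-1=\sum_{j\le k}Z_j\Pi_{j-1}$, this inequality yields $\|\Pi_k-1\|_4^2\le Cv$ by induction. Applied to $\sum_jZ_j(\Pi_{j-1}-1)$, it then yields $\|L^u-1-\sum_jZ_j\|_4\le Cv$. This holds for both values of $u$, so
$$\|L^\omega-1-\omega pG\|_4\le Cp^2\Lambda .\tag{11}$$
By (5) and (9), we also have $\|G\|_4\le C\sqrt\Lambda$.

**Step 3: the damage to OLS.** Operation $\omega$ replaces $\zeta$ with $\zeta+\omega Q$, where $Q$ is twice the sum of the selected $|\psi_i|$. Define
$$Q^u=2p\sum_i(-ug_i)_+|\psi_i| .$$
Then $0\le\mathbb E[Q\mid\epsilon]\le Q^\omega$, and the second inequality is an equality with probability tending to one. Moreover,
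$$\mathbb EQ^u=p\Lambda,\qquad\mathrm{Var}(Q^u)\le Cp^2(\ell m_2+b^2\sqrt\ell\,m_1)=o(p^2\Lambda^2).$$
Thus $\mathbb E[Q\mid\epsilon]/(p\Lambda)\to1$ in $L^2$. Using (10) and the identity $wp\,\mathbb E|\zeta|=\tau$, we obtain
$$\mathbb E[\zeta^2L]\ge n+2\tau w\,\mathbb E[\omega\zeta Q]=n+2\tau^2\Lambda+o(\Lambda).\tag{12}$$

**Step 4: the part that an estimator can repair.** The remainder in (11) contributes at most $Cw\sqrt n\,p^2\Lambda\le Cp\Lambda=o(\sqrt\Lambda)$ to the $L^2$-norm of $\mathbb E[\zeta L\mid W]$. Together with (10), this gives
$$\mathbb E[\zeta L\mid W]=\tau^2\,\frac{\mathbb E[\,|\zeta|G\mid W]}{\mathbb E|\zeta|}+o(\sqrt\Lambda)\quad\text{in }L^2 .$$
By the Gaussian Poincaré inequality in the direction $a$ and Lemma A.1(ii),
$$\mathbb E\,\mathrm{Var}(G\mid W)\le\frac1n\,\mathbb E\Big(\sum_ia_i^2\mathbf 1\{|\psi_i|>b\}\Big)^2\le\frac{C(\Lambda^2+\ell\Lambda)}n=o(\Lambda).$$
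The conditional Cauchy–Schwarz inequality now gives $\mathbb E[\zeta L\mid W]=\tau^2\,\mathbb E[G\mid W]+o(\sqrt\Lambda)$ in $L^2$.

The variable $1/\mathbb E[L\mid W]$ is bounded by $1/(1-\tau)$ and tends to one in probability, by (11). Since $\mathbb EG^2=m_2$ and $\|G\|_4\le C\sqrt\Lambda$,
$$\mathbb E\frac{\mathbb E[\zeta L\mid W]^2}{\mathbb E[L\mid W]}\le\tau^4m_2+o(\Lambda).\tag{13}$$

By Lemma C.1, (12) and (13), every estimator satisfies
$$(1-w)d_0(T)+wd_I(T)\ge2\tau^2\Lambda-\tau^4m_2-o(\Lambda).$$
Letting $\tau\to1$ gives $(1-o(1))(2\Lambda-m_2)=(1-o(1))D_w$. This completes the proof of Theorem 2.1. $\square$

### C.3 Blind outliers

We use the endpoints of a hardest one-dimensional subfamily, in the spirit of Donoho and Liu (1991). Let $b=b_B$, so that $\Lambda=s^2b^2(1+\chi)$. Lemma C.1 with $L=1$ gives $d_B\ge0$, which settles the case $\chi\to\infty$. By passing to subsequences, we may assume that $\chi$ is bounded. Assumption 2.2 then implies $\eta_n:=\bar a/(sb)\to0$.

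**Step 1: the contamination.** As in C.2, form $s$ blocks such that the sums $m_{k,j}=\sum_{i\in\mathcal B_j}\mathbb E|g_i|^k$ satisfy $m_{1,j}\sim sb$ uniformly in $j$. Fix $u=\pm1$. In each block, select one index independently of $\epsilon$, choosing $i$ with probability $\mathbb E|g_i|/m_{1,j}$. Replace its error with an independent draw from the density proportional to $(ug_i)_+\varphi$.

This is a mixture of blind contaminations. Its density is
$$L^u=\prod_jL_j^u,\qquad L_j^u=\frac2{m_{1,j}}\sum_{i\in\mathcal B_j}(ug_i)_+ .$$
Let $\chi_j=m_{2,j}/m_{1,j}^2$. Then $\sum_j\chi_j=\chi+o(1)$, and (5) gives $\chi_j\le C\eta_n$. In addition,
$$\mathbb E(L_j^u-1)^2\le2\chi_j,\qquad\mathbb E(L_j^u-1)^4\le C\chi_j(\chi_j+\eta_n^2),\qquad\mathbb E(L_j^+-L_j^-)^2=4\chi_j .$$
For $x,y\ge0$, we have $(\sqrt x-\sqrt y)^2\le(x-y)^2/4+C|x-1|^3+C|y-1|^3$. It follows that $\mathbb E\sqrt{L_j^+L_j^-}\ge1-(1+o(1))\chi_j/2$, uniformly in $j$. Therefore
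$$\big(\mathbb E\sqrt{L^+L^-}\big)^2\ge e^{-\chi}-o(1).\tag{14}$$

**Step 2: the damage to OLS.** Let $\mu_j=\mathbb E[\zeta L_j^+]=b+m_{1,j}\chi_j$ and $\mu=\sum_j\mu_j$. Then $\mathbb E[\zeta L^u]=u\mu$ and $\mu\sim sb(1+\chi)$. Given the selected set $S$ and the new errors, the variance of $a^\top\xi$ is $n-\sum_{i\in S}a_i^2$. By Assumption 2.2,
$$\mathbb E[\zeta^2L^u]\ge n+\mu^2-o(\Lambda).\tag{15}$$

**Step 3: the cross term.** Let $\partial=\sum_ia_i\,\partial/\partial\epsilon_i$. For square-integrable $h=h(W)$, Gaussian integration by parts in $\zeta$ gives $\mathbb E[h\zeta L^u]=\mathbb E[h\,\partial L^u]$. We claim that
$$\|\partial L^u-u\mu L^u\|_2=o(\sqrt\Lambda).\tag{16}$$

The variables $Y_j=\partial L_j^u-u\mu_jL_j^u$ are centered, and $\partial L^u-u\mu L^u=\sum_jY_j\prod_{k\ne j}L_k^u$. By independence of the blocks, the squared norm of this sum is at most
$$\Big\{\sum_j\|Y_j\|_2^2+\Big(\sum_j\|Y_j\|_2\sqrt{2\chi_j}\Big)^2\Big\}\prod_k(1+2\chi_k)\le C\sum_j\|Y_j\|_2^2 .$$
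We have $\partial L_j^u=(2u/m_{1,j})\sum_{i\in\mathcal B_j}a_i^2\mathbf 1\{u\psi_i>b\}$ and $\mu_j\le b+C\bar a$. Lemma A.1(ii) then gives
$$\sum_j\|Y_j\|_2^2\le\frac C{s^2b^2}\sum_ia_i^4\pi_i+C\sum_j\mu_j^2\chi_j\le C(\eta_n^2\Lambda+\eta_nsb^2+\bar a^2)=o(\Lambda).$$
This proves (16).

**Step 4: conclusion.** Apply Lemma C.1 with $L=1-\tau+\tau(L^++L^-)/2$, where $\tau\in(0,1)$. Only square-integrable $h$ need be considered, because $L\ge1-\tau$. By (15) and (16),
$$\mathbb E[(\zeta-h)^2L]\ge n+\frac\tau2\sum_{u=\pm1}\mathbb E[(h-u\mu)^2L^u]+(1-\tau)\|h\|_2^2-o(\sqrt\Lambda)\|h\|_2-o(\Lambda).$$
The last three terms sum to at least $-o(\Lambda)$, uniformly in $h$. Pointwise minimization in $h$ and the Cauchy–Schwarz inequality give
$$\frac12\sum_u\mathbb E[(h-u\mu)^2L^u]\ge\mu^2\,\mathbb E\frac{2L^+L^-}{L^++L^-}\ge\mu^2\big(\mathbb E\sqrt{L^+L^-}\big)^2 .$$
Finally, $\mu^2\sim(1+\chi)\Lambda$. Using (14) and letting $\tau\to1$ completes the proof of Theorem 2.2. $\square$

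## D Remaining proofs

### D.1 Proof of Corollary 2.3

**Proof of (i).** By (5), $\log(n/m_1(b))\sim b^2/(2a_*^2)$ as $b\to\infty$, and $m_2\le Cm_1=o(bm_1)$. The equations (4) give
$$b_B^2\sim2a_*^2\log(n/s^2),\qquad b_w^2\sim2a_*^2\log\big(\sqrt n/(ws)\big).\tag{17}$$
The formulas follow, since $D_B\sim s^2b_B^2$ and $D_w\sim2\gamma ws\sqrt n\,b_w$. Assumption 2.2 holds because $s\ell=o(s^2b_B^2)$.

**Proof of (ii).** The $a_i$ are the empirically standardized $z_i$, and $\ell_i=1+a_i^2$. Fix a small $\eta>0$ and a non-random sequence $b\to\infty$ with $b\le\frac32\log n$. The following statements hold with probability tending to one.

First, $a_i^2\le(1+\eta)^2(1+z_i^2)$ for all $i$, so that $|\psi_i|\le(1+\eta)(1+z_i^2+\epsilon_i^2)/2$. The variable $(z_i^2+\epsilon_i^2)/2$ is standard exponential. Markov's inequality gives $m_k(b)\le ne^{-(1-2\eta)b}$ for $k=1,2$.

Second, at least $ne^{-(1+\eta)b/2}$ indices satisfy $a_i^2\ge b$. Each contributes at least $e^{-(1+\eta)b/2}$ to $m_1(b)$.

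Hence $m_1(b)=ne^{-(1+o_P(1))b}$. By monotonicity, $b_B\sim\log(n/s^2)$ and $b_I\sim\frac12\log(n/s^2)$ in probability. At either threshold,
$$m_2(b)\le2\eta b\,m_1(b)+m_2((1+\eta)b)=(2\eta+o_P(1))\,b\,m_1(b),$$
so that $m_2=o_P(bm_1)$. The formulas follow. Assumption 2.2 holds because $s\ell=O_P(s\log n)=o_P(D_B)$.

**Proof of (iii).** Here $a_i=c_n(n/i)^{1/\nu}$ with $c_n^2\to1-2/\nu$. Let $h=b^\nu/(nc_n^\nu)$ and $f_k(x)=\mathbb E(x^{-1/\nu}|\epsilon_1|-1)_+^k$. Then $m_k(b)=b^k\sum_{i\le n}f_k(ih)$, and $f_k$ is decreasing and integrable. If $b\to\infty$ and $h\to0$, these Riemann sums give
$$m_1\sim\frac{b\,\mathbb E|\epsilon_1|^\nu}{h(\nu-1)},\qquad m_2\sim\frac{2\,bm_1}{\nu-2}.$$
By (4), $b_B$ has order $(n/s^2)^{1/\nu}$ and $b_I$ has order $(\sqrt n/s)^{1/(\nu-1)}$. The claims on $\chi$, $D_B$ and $D_I$ follow. The sum of the $s$ largest $\ell_i=a_i^2$ has order $s(n/s)^{2/\nu}$, which is $o(D_B)$. $\square$

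### D.2 Proof of Corollary 2.4

Apply Theorem 2.1 with $w=sn^{\eta-1/2}$, where $0<\eta<\delta$. Then $D_w\ge s^2n^\eta$, so $d_0(T)=o(D_w)$. By (17),
$$d_I(T)\ge(1-o(1))\frac{D_w}w\sim2\gamma a_*s\sqrt{2n\log(n^{1-\eta}/s^2)} .$$
Since $\log(n/s^2)\ge2\delta\log n$, letting $\eta\to0$ proves the lower bound. It is attained by $T_{b_B}$, because of (8) and $b_B\sim\sqrt2\,b_I$. The last two claims follow from $d_0\le d_B\le d_I$ and Corollary 2.3(i). $\square$

### D.3 Proof of Proposition 2.5

Take $\beta=0$ and $\sigma=1$, and let $S$ index the $s$ largest $|a_i|$. For $u=\pm1$, set $v=u\,\mathrm{sign}(a_S)$ and $y_S=nv$. Let $X_c$, $\beta_c$ and $e_c$ be the design, the OLS estimator and the residuals on $S^c$.

Define $k=(X_c^\top X_c)^{-1}X_S^\top v$, so that $Xk=P_{\cdot S}(I-P_{SS})^{-1}v$. Since $|P_{ij}|\le\ell/n$,
$$|Xk|_\infty=o(1),\qquad|Xk|_2=o(1),\qquad a^\top Xk\sim uA_s .$$
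Consider
$$\sigma_*^2=\frac{|e_c|_2^2}{n-\lambda^2(s+|X_ck|_2^2)},\qquad\beta_*=\beta_c+\lambda\sigma_*k .$$
Let $r$ equal $\lambda\sigma_*v$ on $S$ and $e_c-\lambda\sigma_*X_ck$ on $S^c$. Then $X^\top r=0$ and $|r|_2=\sqrt n\sigma_*$. The vector $\alpha_*=y-X\beta_*-r$ is supported on $S$.

Since $\lambda^2\ge8\log n$, a union bound shows that the following holds for both values of $u$, with probability $1-O(n^{-5/2})$: $|r_i|<\lambda\sigma_*$ on $S^c$, and $\alpha_*$ has signs $v$ on $S$. These are the optimality conditions of (2).

On this event the solution is unique. Indeed, the strict inequalities force any other solution to have its outlier vector supported on $S$, and its residual must be proportional to $r$. Projecting the residual on $S^c$ onto $e_c\ne0$ shows that the proportionality factor is one. As $X_c$ has full rank, the two solutions coincide.

On this event, therefore,
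$$nT=nc^\top\beta_c+u\,\kappa_n\lambda\sigma_*A_s,$$
where $\kappa_n\to1$ is non-random. The first term is centered Gaussian, with variance in $[n,2n]$. It is independent of $\sigma_*$, and $\sigma_*\to1$ in $L^4$. The right side has $L^4$-norm $O(\sqrt n)$, so removing the exceptional event lowers its second moment by $o(1)$.

The blind choice $u=1$ gives the bound on $d_B$. The informed choice $u=\mathrm{sign}(c^\top\beta_c)$ gives the bound on $d_I$. $\square$
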